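# A Short Proof of the $O(1/k)$ Rate of Distributed ADMM

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider the distributed Alternating Direction Method of Multipliers (ADMM) of Wei and Ozdaglar, in which the agents of a connected network update in turn to minimize a sum of local costs. For convex costs whose Lagrangian has a saddle point, we give a short, self-contained proof of their $O(\frac1k)$ bound on the Lagrangian gap, with the same constants. The proof treats one edge at a time, and its algebra consists of squaring the multiplier update and applying $2ab\le a^2+b^2$. The bound is for the average of iterates $1,\dots,k$. The original statement prints the range $0,\dots,k-1$, for which the bound is false unless an initial term is added. A two-agent example shows that the bound cannot be improved by a constant factor.**

## I. Introduction

In many estimation and learning problems, agents in a network must minimize a sum of private costs while communicating only with their neighbors. Wei and Ozdaglar [11] proposed an ADMM for this problem that keeps one variable per agent and one multiplier per edge. Their main result [11, Theorem 4.4] bounds the Lagrangian gap of the averaged iterates by an explicit constant divided by the number of iterations.

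Their algorithm is the direct $N$-block extension of ADMM, which can diverge for general linear constraints [2], so a proof has to use the structure of the network. The proof in [11] first assembles the agents' optimality conditions into a matrix inequality. It then invokes a matrix identity [11, Lemma 4.2], whose proof is omitted there and is described as similar to the appendix of [1]. Analyses in the same style have been given for a parallel variant [6] and for tree networks [9]. A related method, with updates ordered by a graph coloring, is shown in [8] to converge for bipartite networks or strongly convex costs.

Shorter arguments are known for two blocks, where the $O(\frac1k)$ rate was established by He and Yuan [4]. Lin, Ma and Zhang give one in [5, Section 5]. Lu and Yang [7] give a four-line proof for any method that has first been written as a proximal point iteration with a symmetric positive semidefinite matrix. In its own variables, the algorithm of [11] does not have that form (see Remark 1).

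In this paper, we prove the theorem of [11] directly, for convex costs and under the same saddle point assumption. The proof uses no matrix identity, no reformulation of the algorithm and no earlier convergence result. It reduces to two lines of algebra on a single edge, Eqs. (9) and (10). We know of no simpler proof.

The potential function and the one-step inequality that we telescope are those of [11], which builds on [1] and [4]. Our contribution is the derivation of that inequality. Two of its ingredients are familiar from the two-block case. At the earlier endpoint of an edge we use the intermediate multiplier of [4], and the quantity that we square is, up to sign, scale and translation, the Douglas–Rachford variable of [3].

Section II states the problem and the assumptions, and Section III recalls the algorithm. Section IV gives the proof, corrects the averaging range printed in [11], and shows that the bound is sharp. Section V concludes.

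**Basic Notation and Notions:**

Vectors are columns, a prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm. Superscripts on $x$ and $\lambda$ count iterations. We write $\nabla q$ for the derivative of a function $q$.

## II. Formulation

Let $G$ be a connected simple graph with nodes $1,\dots,N$, where $N\ge2$, and edge set $E$. We write each edge as $e_{ij}$ with $i<j$. Define the matrices $A$ and $B$, with one row per edge, by

$$(Ax)_{ij}=x_i-x_j,\qquad (Bx)_{ij}=-x_j .$$

Thus $A$ is the edge-node incidence matrix and $B=\min\{0,A\}$ entrywise, as in [11].

Agent $i$ holds a cost $f_i:\mathbb R\to\mathbb R$. The problem is to minimize $F(x)=\sum_{i=1}^N f_i(x_i)$ subject to $Ax=0$, and its Lagrangian is

$$L(x,\lambda)=F(x)-\lambda'Ax .$$

*Assumption 1: (Convexity)* Every $f_i$ is convex.

*Assumption 2: (Saddle Point)* There is a pair $(x^*,\lambda^*)$ such that, for all $x$ and $\lambda$,

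$$L(x^*,\lambda)\le L(x^*,\lambda^*)\le L(x,\lambda^*). \tag{1}$$

These are the assumptions of [11], except that we do not require strict convexity. We fix any such pair. By the first inequality in (1), the affine function $L(x^*,\cdot)$ is bounded above, so $Ax^*=0$. Hence all entries of $x^*$ equal one number $\bar x$, and $L(x^*,\lambda^*)=F(x^*)$.

## III. Algorithm

### A. Preliminaries: Optimality Condition

We need one standard fact. If $f$ is convex, $q$ is differentiable and $z$ minimizes $f+q$, then

$$f(z)-f(t)\le-\nabla q(z)\,(z-t)\qquad\text{for all }t. \tag{2}$$

To see this, let $z_\theta=z+\theta(t-z)$ with $0<\theta\le1$. Convexity and minimality give $\theta\,(f(z)-f(t))\le f(z)-f(z_\theta)\le q(z_\theta)-q(z)$. Divide by $\theta$ and let $\theta\to0$.

### B. Distributed ADMM Algorithm

Let $P(i)$ and $S(i)$ be the sets of neighbors of $i$ with smaller and larger index, respectively. Fix $\beta>0$ and arbitrary $x^0$ and $\lambda^0$. Iteration $s\ge0$ of the algorithm of [11] has two steps.

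a) For $i=1,\dots,N$ in this order, agent $i$ computes

$$
\begin{aligned}
x_i^{s+1}=\operatorname*{argmin}_{t}\; f_i(t)&+\frac\beta2\sum_{j\in P(i)}\Big(x_j^{s+1}-t-\frac{\lambda_{ji}^s}{\beta}\Big)^2\\
&+\frac\beta2\sum_{j\in S(i)}\Big(t-x_j^{s}-\frac{\lambda_{ij}^s}{\beta}\Big)^2 .
\end{aligned}\tag{3}
$$

b) The multiplier of each edge $e_{ij}$ is updated by

$$\lambda_{ij}^{s+1}=\lambda_{ij}^s-\beta\,(x_i^{s+1}-x_j^{s+1}). \tag{4}$$

Every node has a neighbor, so the objective in (3) is strongly convex and has a unique minimizer.

## IV. Convergence Analysis

We show that the Lagrangian gap at each iterate is at most the decrease of the potential

$$V^s=\frac1{2\beta}\|\lambda^s-\lambda^*\|^2+\frac\beta2\|B(x^s-x^*)\|^2 .$$

The theorem then follows by summation.

*Lemma 4.1:* Under Assumptions 1 and 2, the iterates (3)–(4) satisfy, for every $s\ge0$,

$$L(x^{s+1},\lambda^*)-L(x^*,\lambda^*)\le V^s-V^{s+1}. \tag{5}$$

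*Proof:* Apply (2) to the minimization (3), with $t=\bar x$. Using (4) in the terms with $j\in P(i)$ only, we get

$$
f_i(x_i^{s+1})-f_i(\bar x)\le(x_i^{s+1}-\bar x)\Big[\sum_{j\in S(i)}\big(\lambda_{ij}^s+\beta(x_j^s-x_i^{s+1})\big)-\sum_{j\in P(i)}\lambda_{ji}^{s+1}\Big]. \tag{6}
$$

For an edge $e_{ij}$, write

$$
a=x_i^{s+1}-\bar x,\qquad b=x_j^{s}-\bar x,\qquad c=x_j^{s+1}-\bar x,
$$

$$
u=\frac{\lambda_{ij}^{s}-\lambda_{ij}^*}{\beta},\qquad v=\frac{\lambda_{ij}^{s+1}-\lambda_{ij}^*}{\beta}.
$$

In this notation,

$$V^s=\frac\beta2\sum_{e_{ij}\in E}(u^2+b^2),\qquad V^{s+1}=\frac\beta2\sum_{e_{ij}\in E}(v^2+c^2). \tag{7}$$

Sum (6) over all nodes and subtract $(\lambda^*)'Ax^{s+1}$ from both sides. On the right, edge $e_{ij}$ contributes $a(\lambda_{ij}^s+\beta(b-a))$ through node $i$, $-c\lambda_{ij}^{s+1}$ through node $j$, and $-\lambda_{ij}^*(a-c)$ through the subtracted term. Therefore

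$$L(x^{s+1},\lambda^*)-L(x^*,\lambda^*)\le\beta\sum_{e_{ij}\in E}\big[\,au-cv+a(b-a)\,\big]. \tag{8}$$

The multiplier update (4) says that $u-a=v-c$. Squaring both sides gives

$$2(au-cv)=u^2+a^2-v^2-c^2, \tag{9}$$

and $2ab\le a^2+b^2$ gives

$$2a(b-a)\le b^2-a^2. \tag{10}$$

Adding (9) and (10) shows that the bracket in (8) is at most $\frac12(u^2+b^2)-\frac12(v^2+c^2)$. By (7), this proves (5). ■

*Theorem 4.2 ([11, Theorem 4.4]):* Let Assumptions 1 and 2 hold, let $\{x^s,\lambda^s\}$ be generated by (3)–(4), and let $y^k=\frac1k\sum_{s=1}^{k}x^s$. Then, for every $k\ge1$,

$$
0\le L(y^k,\lambda^*)-L(x^*,\lambda^*)\le\frac1k\Big(\frac1{2\beta}\|\lambda^0-\lambda^*\|^2+\frac\beta2\|B(x^0-x^*)\|^2\Big). \tag{11}
$$

*Proof:* The lower bound is part of (1). By convexity of $L(\cdot,\lambda^*)$ and Lemma 4.1,

$$
k\big(L(y^k,\lambda^*)-L(x^*,\lambda^*)\big)\le\sum_{s=1}^{k}\big(L(x^{s},\lambda^*)-L(x^*,\lambda^*)\big)\le V^0-V^k\le V^0 .\quad ■
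$$

The proof is now complete, and it uses nothing from the rest of this section.

**Remark 1 (Comparison with other proofs):** In [11], the optimality conditions at both ends of an edge are expressed through $\lambda^{s+1}$. This turns the bracket in (8) into

$$(a-c)v+(a-c)(b-c)+c(b-c).$$

The standard treatment expands the first and third products into squares, and then completes a further square to absorb the cross term in the middle. Keeping $\lambda^s$ at the earlier endpoint prevents the cross term from arising. Eqs. (9) and (10) take the place of [11, Lemma 4.2], and the slack in (10) is exactly the remainder discarded in [11].

The argument of [7] requires an inclusion $H(z^s-z^{s+1})\in\mathcal F(z^{s+1})$ with $H$ symmetric positive semidefinite, where $z=(x,\lambda)$ and $\mathcal F(z)=(\partial F(x)-A'\lambda,\;Ax)$. Updates (3)–(4) give this inclusion with $H=\operatorname{diag}(\beta U,\beta^{-1}I)$, where $U$ is the strictly upper triangular part of the adjacency matrix of $G$. This $H$ is not symmetric, and its quadratic form is indefinite. For two blocks, [7] obtains a symmetric matrix by placing the multiplier update between the two primal updates. Our proof needs no such step.

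**Remark 2 (The averaging range):** The statement in [11] prints the average as $\hat y^k=\frac1k\sum_{s=0}^{k-1}x^s$, although the inequalities summed in its proof concern $x^1,\dots,x^k$. Theorem 4.2 uses the latter range, which is also how the result is quoted in [6, Remark 5].

This correction is necessary, because $x_1^0$ enters $\hat y^k$ but affects neither the later iterates nor the right side of (11). For example, take $N=2$, $f_1(t)=f_2(t)=t^2$, $x^0=(1,0)'$ and $\lambda^0=0$. Then $(x^*,\lambda^*)=(0,0)$, $V^0=0$ and $x^s=0$ for all $s\ge1$, yet the gap at $\hat y^k$ equals $1/k^2>0$.

The printed average still has an $O(\frac1k)$ gap. Under Assumptions 1 and 2, convexity and the sum of (5) over $s=0,\dots,k-2$ give

$$0\le L(\hat y^k,\lambda^*)-L(x^*,\lambda^*)\le\frac{V^0+L(x^0,\lambda^*)-L(x^*,\lambda^*)}{k}.$$

**Remark 3 (Vector variables):** The proofs of Lemma 4.1 and Theorem 4.2 apply to convex costs $f_i:\mathbb R^n\to\mathbb R$ once products are read as inner products and squares as squared norms.

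We end by showing that the constant in (11) is the best possible. Exact ergodic rates for a primal-dual gap of Douglas–Rachford splitting appear in [10].

*Proposition 4.3:* For every $\beta>0$, there is a two-agent instance satisfying Assumptions 1 and 2 for which the upper bound in (11) is an equality for all $k\ge1$. For every $\epsilon\in(0,1)$, there is also such an instance with strictly convex costs whose gap is at least $1-\epsilon$ times the bound for all $k\ge1$.

*Proof:* For $\epsilon\in[0,1)$, let

$$f_1(t)=\beta(1-\epsilon)|t|+\frac{\beta\epsilon}{2}t^2,\qquad f_2(t)=\epsilon t^2 .$$

The pair $(x^*,\lambda^*)=(0,0)$ is a saddle point. Start from $x^0=(0,1)'$ and $\lambda^0=\beta$, so that $V^0=\beta$.

Agent 1 minimizes $f_1(t)+\frac\beta2(t-2)^2$, which gives $x_1^1=1$. Agent 2 minimizes $f_2(t)+\frac\beta2t^2$, which gives $x_2^1=0$. Then $\lambda^1=0$, and all later iterates vanish. Hence $y^k=(1/k,0)'$, and the gap is

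$$f_1(1/k)=(1-\epsilon)\frac{V^0}{k}+\frac{\beta\epsilon}{2k^2}.$$

For $\epsilon=0$ this equals $V^0/k$. For $\epsilon>0$ both costs are strictly convex and the gap exceeds $(1-\epsilon)V^0/k$. ■

## V. Conclusions

For convex costs and a Lagrangian with a saddle point, the $O(\frac1k)$ bound of Wei and Ozdaglar follows from the agents' optimality conditions and two lines of algebra per edge. The network enters through the fact that each constraint involves two agents, one updating before the other. The argument yields the original constant for the average of iterates $1,\dots,k$, and that constant is sharp.
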